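# Recommender Systems and Social Learning: A Proof without Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Che and Hörner (2018). In their baseline model, with private recommendations, conclusive good news and positive background learning, a recommender optimally "spams" as many users as incentives allow until her belief falls to a cutoff. One integration by parts and one change of variable turn welfare into an integral whose integrand this policy maximizes at every point. Existence, uniqueness and the value of the cutoff follow together, for the first-best and the second-best problems at once. A separate argument shows that the policy remains uniquely optimal in this model when the recommender may randomize in secret. *JEL Codes:* C61, D82, D83.

## I. Introduction

A platform learns about a new product from the users who try it, but those users ignore the value of what they reveal. Che and Hörner (2018) ask how a benevolent platform should then recommend the product. Their main theorem, Proposition 1 of their paper, answers the question for private recommendations, conclusive good news and positive background learning. Absent news, the platform recommends the product to the largest fraction of users who can be persuaded to try it. It stops at a cutoff belief, and incentives have no effect on that cutoff.

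Their proof uses optimal control. It obtains a solution from the Filippov–Cesari theorem, applies the maximum principle with a transversality condition, signs a switching function, solves the costate equation for the switching point, and checks Arrow's sufficiency condition.

The present paper replaces these steps with a direct comparison. I measure welfare relative to the policy that never spams and write the difference as an integral over beliefs. Each belief contributes a net value times a weight. The net value does not depend on the policy and changes sign once. The weight is zero without spam and increases with spam. The designer therefore spams at capacity while the net value is positive, and not at all afterward. The argument uses only calculus and covers all measurable policies.

Section II presents the idea with numbers, and Section III sets out the model. Section IV states the theorem. Section V treats secret randomization. Section VI credits earlier work, and Section VII closes. The proofs are in the appendices.

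## II. Illustrative Example

A product is worth 1 with probability $p$ and 0 otherwise, and trying it costs $1/2$. If it is good and a fraction $\alpha$ of users try it, proof of its quality arrives at rate $1+\alpha$, where the 1 reflects the platform's own research. The discount rate is 1.

Proof of quality is worth $1/2$ to future users. Research alone would deliver it later, with an expected discount factor of $1/2$, so obtaining it now adds $1/4$. Relative to relying on research, a unit of user exploration is thus worth
$$
\Big(p-\frac12\Big)+\frac p4=\frac54\Big(p-\frac25\Big).
$$

Now compare exploring at $\alpha=1/4$ with exploring at $\alpha=1/2$ while the belief falls to $2/5$. Both policies pass through the same beliefs. At each one, users account for a share $\alpha/(1+\alpha)$ of the learning, which is $1/5$ under the first policy and $1/3$ under the second. The second also arrives there sooner. It collects more of a positive net value, and collects it earlier. Appendix I shows that this accounting is exact for every policy.

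## III. Model

The model is that of Che and Hörner (2018, Section III). At each time $t\ge0$, a unit flow of myopic agents decides whether to consume a product at cost $c\in(0,1)$. The product is worth 1 if good and 0 if bad. It is good with prior probability $p^0\in(0,1)$. (At a degenerate prior there is nothing to learn, and the myopic choice is optimal.)

**Signals and recommendations.** A designer commits to measurable functions $\alpha,\gamma:[0,\infty)\to[0,1]$. At time $t$, she privately recommends the product to a random fraction $\gamma_t$ of agents if she has received good news. Otherwise she recommends it to, or *spams*, a fraction $\alpha_t$. News arrives only if the product is good, at rate $\lambda(\rho+\alpha_t)$. Here $\lambda>0$, and $\rho>0$ measures background learning.

**Beliefs.** Let $p_t$ be the designer's belief absent news, and let $g_t$ be the probability that news has arrived by $t$. Bayes' rule gives
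$$
\dot p_t=-\lambda(\rho+\alpha_t)p_t(1-p_t),\qquad p_0=p^0,\qquad g_t+(1-g_t)p_t=p^0. \tag{1}
$$
I measure *exploration* up to $t$ by $A_t:=\int_0^t\alpha_s\,ds$, and *learning* by $g_t$.

**Incentives and welfare.** If the agents arriving at $t$ obey, their expected surplus is
$$
S_t:=g_t\gamma_t(1-c)+(1-g_t)\alpha_t(p_t-c).
$$
They are willing to follow a recommendation to consume exactly when
$$
S_t\ge0. \tag{2}
$$
The constraint that the other agents be willing to abstain is omitted, and is verified at the optimum. Welfare is $\mathcal W:=\int_0^\infty e^{-rt}S_t\,dt$, with $r>0$.

**Benchmarks.** The *first-best* policy maximizes $\mathcal W$ subject to (1). The *second-best* policy does so subject to (1) and (2). *Full transparency* is the policy $\gamma_t=1$, $\alpha_t=\mathbf 1_{\{p_t\ge c\}}$. Under *no social learning*, agents receive no information and act on the prior. Policies that agree almost everywhere are identified.

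## IV. Optimal Recommendation Policy

For $p\le p^0$, define the spamming capacity
$$
\hat\alpha(p):=\min\left\{1,\frac{(1-c)(p^0-p)}{(1-p^0)(c-p)}\right\}\ \text{ if }p<c,\qquad \hat\alpha(p):=1\ \text{ if }p\ge c.
$$
Define the cutoff
$$
p^*:=c\left(1-\frac{rv}{\rho+r(v+1/\lambda)}\right),\qquad v:=\frac{1-c}{r}.
$$

**Proposition 1** (Che and Hörner 2018). *In the model of Section III, the first-best and second-best policies exist, are unique, and have $\gamma\equiv1$.*

*(i) The first-best policy sets $\alpha_t=1$ if $p_t\ge p^*$, and $\alpha_t=0$ otherwise.*

*(ii) The second-best policy sets $\alpha_t=\hat\alpha(p_t)$ if $p_t\ge p^*$, and $\alpha_t=0$ otherwise.*

*(iii) If $p^0\ge c$ or $p^0\le p^*$, the two policies coincide. If $p^*<p^0<c$, then at every $t>0$ second-best exploration and learning are strictly below their first-best levels, and strictly above their levels under full transparency and under no social learning. If $p^0\ge c$, they are at least as high as under full transparency, and strictly higher after that policy stops exploring. Whenever $p^0>p^*$, agents learn more than under no social learning, and welfare is strictly higher than under either benchmark.*

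Part (iii) spells out the comparisons that the original states in words. When $p^0\ge c$, uninformed agents consume forever, so the comparison with no social learning must concern what agents learn rather than how much they consume.

The proof rests on one formula. Let $\ell=p/(1-p)$ denote the odds of a belief, and let $\ell^0$ and $\ell^*$ be the odds of $p^0$ and $p^*$. Suppose a policy with $\gamma\equiv1$ reaches $\ell$ at time $T(\ell)$ and spams a fraction $a(\ell)$ there. Up to a positive constant factor, its gain over never spamming is
$$
\int_0^{\ell^0}\underbrace{\Big(1-\frac{\ell^*}{\ell}\Big)}_{\text{net value}}\ \underbrace{\frac{a(\ell)}{\rho+a(\ell)}}_{\text{users' share}}\ \underbrace{e^{-rT(\ell)}}_{\text{discount}}\,d\ell .
$$
Spam raises the users' share at the current belief and the discount factor at all later ones. Above $\ell^*$, both should be as large as possible. Below $\ell^*$, the share should be zero. The capacity does not appear in the net value, which is why the two problems have the same cutoff.

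## V. Extension: Secret Randomization

Che and Hörner (2018, footnote 16) also allow lotteries over policies and state that they are never optimal. If every realization must satisfy (2), this follows from uniqueness in Proposition 1. If the draw is hidden from the agents, however, (2) need only hold on average. The next result covers that case under a still weaker constraint.

A *lottery* is a jointly measurable family of policies $(\alpha^\theta,\gamma^\theta)$, where $\theta$ is drawn at time 0 independently of the product's quality.

**Proposition 2.** *In the model of Section III, consider the lotteries that satisfy $\mathbb E\int_0^tS^\theta_s\,ds\ge0$ for every $t$. Such a lottery maximizes expected welfare in this class if and only if it selects the second-best policy with probability one.*

Thus the designer would gain nothing even if she could use the surplus of earlier cohorts to meet the incentive constraints of later ones. Proposition 1 does not rely on this result.

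## VI. Related Literature

The model and Proposition 1 are due to Che and Hörner (2018), and so are two ingredients of the proof. Their Appendix I uses the odds as the independent variable. Their expression (6), offered as an explanation of the cutoff, is the marginal value of exploration computed in Section II above. The contribution here is to observe that this marginal value integrates to the exact welfare gain of every policy, and that the resulting integral can be maximized pointwise. I know of no earlier proof of the theorem along these lines.

Evaluating a policy by its accumulated advantage over a reference policy is a standard device. It underlies policy improvement (Howard 1960) and the performance difference lemma of Kakade and Langford (2002). Integrating by parts to show that a state should move as fast as possible is the method of Spence and Starrett (1975). Their paths approach a target and remain there, whereas background learning here carries the belief past any target.

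The principle of exploring as fast as incentives permit also appears in Kremer, Mansour and Perry (2014) and Cohen and Mansour (2019), where one trial reveals an action's payoff. Lyu (2026) uses Lagrangian duality to study a platform with general, inconclusive signals, a setting that the present argument does not cover. No result from these papers is used below.

## VII. Conclusion

Measured against never spamming, exploration in the baseline Che–Hörner model has a net value whose sign depends only on the current belief. Incentives limit how much of that value the designer collects and how soon, but they do not affect where she stops. The optimality argument uses only that the capacity is a measurable function of the belief with values in $[0,1]$, so it applies unchanged to any other constraint of that form.

## Appendix I. Proof of Proposition 1

*Proof.* Put $\ell_t:=p_t/(1-p_t)$ and $k:=c/(1-c)$. The cutoff simplifies to $p^*=c(r+\lambda\rho)/(r+\lambda\rho+\lambda(1-c))$, so its odds satisfy
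$$
\frac{k}{\ell^*}=1+\frac{\lambda}{r+\lambda\rho}. \tag{3}
$$
By (1), $\dot\ell_t=-\lambda(\rho+\alpha_t)\ell_t$ and $g_t=(1-p^0)(\ell^0-\ell_t)$. Hence $S_t=(1-p^0)(1-c)w_t$, where
$$
w_t:=\gamma_t(\ell^0-\ell_t)+\alpha_t(\ell_t-k).
$$
For $t>0$, raising $\gamma_t$ strictly raises $w_t$ and leaves beliefs unchanged. So only $\gamma\equiv1$ need be considered. The problem is then to maximize $J(\alpha):=\int_0^\infty e^{-rt}w_t\,dt$ subject to $0\le\alpha_t\le b(\ell_t)$. In the first-best problem, $b\equiv1$. In the second-best problem, the constraint $w_t\ge0$ gives
$$
b(\ell)=\min\Big\{1,\frac{\ell^0-\ell}{k-\ell}\Big\}\ \text{ if }\ell<k,\qquad b(\ell)=1\ \text{ if }\ell\ge k, \tag{4}
$$
which is $\hat\alpha$ written in odds.

**Step 1: Integrate by parts.** The bounded function $G_t:=\ell^0-\ell_t$ satisfies $G_0=0$ and $\dot G_t+\lambda\rho G_t=\lambda\rho\ell^0+\lambda\alpha_t\ell_t$. Multiplying by $e^{-rt}$ and integrating by parts gives
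$$
(r+\lambda\rho)\int_0^\infty e^{-rt}G_t\,dt=\frac{\lambda\rho\ell^0}{r}+\lambda\int_0^\infty e^{-rt}\alpha_t\ell_t\,dt .
$$
Since $w_t=G_t+\alpha_t(\ell_t-k)$, this and (3) yield
$$
J(\alpha)-J(0)=\frac{k}{\ell^*}\int_0^\infty e^{-rt}\alpha_t(\ell_t-\ell^*)\,dt. \tag{5}
$$

**Step 2: Change the variable.** The slope of $\ln\ell_t$ lies between $-\lambda(1+\rho)$ and $-\lambda\rho<0$. So $t\mapsto\ell_t$ is a bijection from $[0,\infty)$ onto $(0,\ell^0]$, and it and its inverse are locally Lipschitz. Let $a(\ell)$ be the fraction spammed when the odds are $\ell$. The time at which $\ell$ is reached is
$$
T_a(\ell)=\int_\ell^{\ell^0}\frac{dx}{\lambda x(\rho+a(x))}. \tag{6}
$$
Conversely, every Borel rule $a$ with $0\le a\le b$ defines a feasible policy: invert (6) to get $\ell_t$, and set $\alpha_t=a(\ell_t)$. Substituting $t=T_a(\ell)$ in (5) gives
$$
J(\alpha)-J(0)=\frac{k}{\lambda\ell^*}\int_0^{\ell^0}\Big(1-\frac{\ell^*}{\ell}\Big)\frac{a(\ell)}{\rho+a(\ell)}\,e^{-rT_a(\ell)}\,d\ell. \tag{7}
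$$

**Step 3: Compare pointwise.** Let $a^*:=b\,\mathbf 1_{\{\ell\ge\ell^*\}}$, and let $a$ be any feasible rule.

- If $\ell<\ell^*$, the integrand in (7) is at most zero under $a$ and equals zero under $a^*$.
- If $\ell>\ell^*$, the first factor is positive, and $a\le a^*$ on $[\ell,\ell^0]$. So $a(\ell)/(\rho+a(\ell))\le a^*(\ell)/(\rho+a^*(\ell))$ and, by (6), $T_a(\ell)\ge T_{a^*}(\ell)$.

In both cases the integrand is at least as large under $a^*$, and strictly larger if $a(\ell)\ne a^*(\ell)$. Therefore $a^*$ is the unique optimum, which proves (i) and (ii). Under $a^*$, a recommendation is withheld only when there is no news and $p_t<c$, so agents who receive none are willing to abstain.

**Part (iii).** At a given date, both $g_t$ and $A_t=\lambda^{-1}\ln(\ell^0/\ell_t)-\rho t$ are strictly decreasing in $\ell_t$. It therefore suffices to compare the arrival times (6), which fall as the rule rises.

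If $\ell^0\le\ell^*$, neither optimal policy explores. If $\ell^*<\ell^0<k$, then (4) gives $0<b<1$ on $(\ell^*,\ell^0)$. On this interval the first-best rule is 1, the second-best rule is $b$, and both benchmark rules are 0. All four vanish below $\ell^*$. This gives the strict rankings at every $t>0$.

If $\ell^0\ge k$, then (4) gives $b\equiv1$, so the two optimal policies coincide. Their rule exceeds the full-transparency rule $\mathbf 1_{\{\ell\ge k\}}$ on $[\ell^*,k)$ and equals it elsewhere. Thus they reach each $\ell\ge k$ at the same time as full transparency, and each $\ell<k$ strictly sooner.

Finally, let $\ell^0>\ell^*$. After the finite time $T_{a^*}(\ell^*)$, second-best recommendations reveal whether news has arrived, whereas agents learn nothing under no social learning. Both benchmarks satisfy (2) and differ from the unique optimum, so both yield strictly lower welfare. □

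## Appendix II. Proof of Proposition 2

*Proof.* As in Appendix I, replacing $\gamma^\theta$ by 1 preserves the constraint, and it strictly raises welfare unless $\gamma^\theta\equiv1$ almost surely. So let $\gamma^\theta\equiv1$. If $\ell^0\ge k$ or $\ell^0\le\ell^*$, the second-best policy is the unique first-best policy, and the claim follows realization by realization. Assume then that $\ell^*<\ell^0<k$, and let $b$ be given by (4).

**Step 1: Average the lottery.** Using $\alpha_s\ell_s=-\dot\ell_s/\lambda-\rho\ell_s$, cumulative surplus can be written as
$$
U_t(\alpha):=\int_0^tw_s\,ds=\int_0^t\big(\ell^0-(1+\rho)\ell_s\big)ds+\frac{\ell^0-\ell_t}{\lambda}-kA_t. \tag{8}
$$
The odds $\ell_s=\ell^0e^{-\lambda(\rho s+A_s)}$ are strictly convex in $A_s$. By Jensen's inequality, the deterministic policy $\alpha_t:=\mathbb E\alpha^\theta_t$ satisfies
$$
U_t(\alpha)\ge\mathbb E\,U_t(\alpha^\theta)\ge0,
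$$
and the first inequality is strict unless $A^\theta_t=A_t$ almost surely. Since $J=r\int_0^\infty e^{-rt}U_t\,dt$, it follows that $J(\alpha)\ge\mathbb EJ(\alpha^\theta)$. By Fubini's theorem and the continuity of $A^\theta$, equality requires $\alpha^\theta=\alpha$ almost surely. It remains to treat deterministic policies with $U_t(\alpha)\ge0$ for all $t$.

**Step 2: No such policy outruns the capacity.** Let tildes denote the policy that follows the rule $b$ forever. Since $\ell^0<k$, (4) gives $\tilde w\equiv0$, so $U_t(\tilde\alpha)=0$. Put $D_t:=\max\{A_t-\tilde A_t,0\}$. Then
$$
\tilde\ell_t-\ell_t=\tilde\ell_t\big(1-e^{-\lambda(A_t-\tilde A_t)}\big)\le\lambda\ell^0D_t .
$$
Inserting this bound and (8) into $U_t(\alpha)-U_t(\tilde\alpha)\ge0$ gives
$$
(k-\ell^0)D_t\le\lambda(1+\rho)\ell^0\int_0^tD_s\,ds
$$
when $D_t>0$, and the inequality is trivial when $D_t=0$. With $C:=\lambda(1+\rho)\ell^0/(k-\ell^0)$, the nonnegative function $e^{-Ct}\int_0^tD_s\,ds$ is therefore nonincreasing. It starts at zero, so $D\equiv0$. Hence $\ell_t\ge\tilde\ell_t$ for all $t$, and the rule $a$ of $\alpha$ satisfies $T_a\ge T_b=T_{a^*}$ on $[\ell^*,\ell^0]$.

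**Step 3: Delay is costly.** The derivation of (7) did not use the bound $a\le b$. The part of that integral below $\ell^*$ is at most zero, with equality only if $a=0$ almost everywhere there. For the part above $\ell^*$, (6) gives $a/(\rho+a)=1+\lambda\rho\ell\,T_a'(\ell)$ almost everywhere. After an integration by parts, that part equals
$$
\int_{\ell^*}^{\ell^0}\Big(1-\frac{\ell^*}{\ell}+\frac{\lambda\rho}{r}\Big)e^{-rT_a(\ell)}\,d\ell-\frac{\lambda\rho}{r}(\ell^0-\ell^*).
$$
The coefficient of $e^{-rT_a}$ is positive. By Step 2, the expression is at most its value under $a^*$, with equality only if $T_a=T_{a^*}$ on $[\ell^*,\ell^0]$, that is, only if $a=a^*$ almost everywhere there. The second-best policy satisfies the constraint, so it is the unique optimum. □
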